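\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}
\usepackage{hyperref}

\newcommand{\cost}{\mathsf{cost}}
\newcommand{\price}{\mathsf{price}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\idN}{\mathsf{idNumber}}
\newcommand{\Priced}{\mathsf{PricedGenerator}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Online Drone Scheduling with a Choice of Stops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In last-mile delivery, a truck follows a known route with $k$ stops and carries identical drones with battery budget $B$. Each customer is served by a flight from one stop to a later one. Jana et al.\ give every online request its cheapest flight and then assign drones with competitive ratio $2.7$, measured against an optimum that must use the same flights. We ask how many drones an online algorithm needs when the optimum may choose the flights as well.

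The cheapest-flight rule then has worst-case ratio $k-1$. We give a deterministic generator that fixes each flight when the request appears, runs in $O(k^2)$ time per request, and achieves ratio $\log_2 k+55$ on every route. On some routes no deterministic algorithm has ratio below $\log_2 k-3$, so this is optimal up to an additive constant.

We also settle the order of the ratio on a straight road with unit-spaced stops, for every fixed drone speed greater than the truck's. There it is $\Theta(\log\min\{k,B\})$, and the cheapest-flight rule attains it. The lower bound holds for randomized algorithms that may postpone each decision until takeoff. It implies that no constant ratio is possible when drones may take off and land anywhere on the road.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A truck that carries drones can serve customers away from its route without making detours. Murray and Chu~\cite{MC} studied such a system with one drone, and Boysen et al.~\cite{Boysen} scheduled drones on a given truck route with designated stops. Both works minimize the completion time. A later line of research represents each delivery by a time interval and a battery cost. Betti Sorbelli et al.~\cite{Betti} maximize the profit of a fixed fleet in this model, while Jana and Mandal~\cite{JM} minimize the size of the fleet. The latter problem is bin packing with an interval conflict graph~\cite{EL}.

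Jana, Italiano, Kashyop, Konstantinidis, Kosinas and Mandal~\cite{Jana} introduced the online version. Their solution has two parts. An \emph{interval generator} receives the location of a customer and selects the takeoff and landing stops of least battery cost. A \emph{scheduler} then assigns a drone to the resulting interval. The scheduler is $3$-competitive with next-fit and $2.7$-competitive with first-fit, against the best assignment of the generated intervals.

The intervals, however, are decisions of the algorithm. A customer supplies only a location, and a more expensive flight may avoid a busy part of the day. This raises the question studied here: \emph{what competitive ratio can the generator and the scheduler achieve together, against an optimum that also chooses its stops?} We know of no earlier work on this question. Offline, the choice of flights along a straight road was studied by Krizanc et al.~\cite{Krizanc} for one drone. Oommen and Luo~\cite{OL} gave a logarithmic approximation for the fleet size in that model, in which the battery is restored after every flight.

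Choosing flights is a form of online load balancing, with the legs of the route as resources. For $m$ resources and unit jobs that each use one of their permitted resources, Azar, Naor and Rom~\cite{ANR} showed that the deterministic ratio is $\log_2 m+O(1)$. When a job uses several resources at once, the exponential prices of Aspnes et al.~\cite{Aspnes} give $O(\log m)$. Greedy norm minimization gives $e\log_2 m$ for arbitrary nonnegative loads; see Caragiannis~\cite{Caragiannis} and Zhu et al.~\cite{Zhu}. An $O(\log k)$ bound for our problem follows from these methods and the scheduler of~\cite{Jana}. Our generator also uses exponential prices. What we add is a way to raise the estimate of the optimum without losing a constant factor.

Our lower bound for general routes adapts the halving adversary of~\cite{ANR}. A related adversary of Saha~\cite{Saha}, for non-preemptive machine minimization, nests jobs by choosing their deadlines. On a straight road the adversary has no such control, because a customer can be served long after the truck has passed, at the expense of a longer flight. We handle this case with a different, probabilistic construction.

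\subsection{Our Contribution}
Logarithms are to base $2$. The truck has speed $1$ and the drones have speed $v>1$.
\begin{itemize}
\item We define \textsc{online flight scheduling}, in which both the flights and the drones are chosen online. The cheapest-flight rule has worst-case ratio exactly $k-1$, attained on a straight road with unevenly spaced stops (Proposition~\ref{prop:cheap}).
\item We give a deterministic $(\log k+55)$-competitive algorithm for every route. It fixes each flight on arrival, in $O(k^2)$ time (Theorem~\ref{thm:upper}).
\item We construct routes on which every deterministic algorithm has ratio at least $\log k-3$, and every randomized one at least $\frac12\log k-1$ (Theorem~\ref{thm:general}).
\item For a straight road with unit-spaced stops and fixed $v$, we prove that the optimal ratio is $\Theta(\log M)$, where $M=\min\{k-1,B\}\ge2$. The cheapest-flight rule attains this order (Theorem~\ref{thm:roadupper}). Randomization and postponed decisions do not improve it (Theorem~\ref{thm:roadlower}).
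\item Jana et al.\ list the model without designated stops as future work. We show that it admits no constant competitive ratio, even on a straight road (Corollary~\ref{cor:nostops}).
\end{itemize}

\subsection{Preliminaries}
\label{sec:prelim}
We use the model of~\cite{Jana}. The truck visits stops $S_1,\dots,S_k$ in the plane at times $T_1<\dots<T_k$. The $m=k-1$ periods between consecutive stops are the \emph{legs}. A request $q$ is a point of the plane with a release time. A \emph{flight} for $q$ is an interval $I=[T_i,T_j]$ with $i<j$. Its \emph{length} is $T_j-T_i$, and its cost is the flying time
\[
\cost(I)=\bigl(\|S_i-q\|+\|q-S_j\|\bigr)/v .
\]
The flight is \emph{valid} if $q$ is released by time $T_i$ and the cost is at most the length. It is \emph{feasible} if, in addition, the cost is at most $B$. Every request is assumed to have a feasible flight. Two flights are \emph{compatible} if they share at most an endpoint.

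\begin{definition}
{\bf (\textsc{Online Flight Scheduling})}
The route, $v$ and $B$ are known in advance, and each request is revealed at its release time. Every request must be given a feasible flight and a drone. The flights of one drone must be pairwise compatible and have total cost at most $B$. The objective is to use as few drones as possible.
\end{definition}

An \emph{immediate} algorithm fixes the flight when the request is released. A \emph{deferred} algorithm may wait until takeoff. In both cases the drone is chosen at takeoff, as in~\cite{Jana}. Our upper bounds use immediate algorithms, and our lower bounds hold for deferred ones.

Let $\ALG$ and $\OPT$ be the numbers of drones used by the algorithm and by an optimal offline solution. The algorithm is $R$-competitive if $\E[\ALG]\le R\cdot\OPT$ for every fixed input. No additive constant is allowed unless we say so.

The \emph{load} of a leg is the number of chosen flights that contain it. In an optimal solution every load is at most $\OPT$, and the total cost is at most $B\cdot\OPT$. The analysis of next-fit in~\cite{Jana} gives a converse, whose proof we recall.

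\begin{lemma}[\cite{Jana}]
\label{lem:scheduler}
If the chosen flights have maximum load $\omega$ and total cost $CB$, then the next-fit scheduler assigns them online to at most $\omega+2C$ drones.
\end{lemma}
\begin{proof}
At takeoff, a flight receives the smallest $\idN$ not held by a flight in progress, with landings processed first. At most $\omega$ numbers are used. The flights with the same number are compatible and are packed into drones by next-fit. If they need $d$ drones, then any two consecutive drones spend more than $B$ together, so these flights cost at least $(d-1)B/2$. Summing over the numbers gives the bound. \qed
\end{proof}

\noindent\textbf{Organization:} Section~\ref{sec:upper} presents the new generator, and Section~\ref{sec:general} gives the matching lower bound. Section~\ref{sec:road} treats the straight road. Section~\ref{sec:conclusion} concludes.

\section{Interval generation through prices}
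\label{sec:upper}
We first observe that minimizing the cost of each flight separately can be as bad as using a new drone for every request.

\begin{proposition}
\label{prop:cheap}
Every algorithm is $(k-1)$-competitive. There is a straight road with $k$ stops and a budget $B$ on which the cheapest-flight rule, with any scheduler, has ratio $k-1$.
\end{proposition}
\begin{proof}
A drone makes at most $k-1$ flights, so there are at most $(k-1)\OPT$ requests. This proves the first claim.

For the second, let $\rho=(v+1)/(v-1)$, $S_i=(\rho^i,0)$, $T_i=\rho^i$ and $B=\rho^k$. Release $k-1$ requests at the origin at time $T_1$. The flight $[T_i,T_{i+1}]$ costs $\rho^i(1+\rho)/v=T_{i+1}-T_i$. Hence one drone can serve all the requests, one in each leg. The cheapest flight of every request is $[T_1,T_2]$, so the rule needs $k-1$ drones. \qed
\end{proof}

Our generator charges a flight for the legs it occupies as well as for its battery use. It works in stages. Each stage is named by an integer $s$, which will be a lower bound on $\OPT$. The first stage is $s=1$. Stage $s$ is followed by stage $\theta_s+1$, where $\theta_s=\lfloor 6s/5\rfloor$. Put $L=20^5$ and define
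\[
\begin{array}{lll}
f_1(x)=2^x+2^{x/2},\qquad & \lambda_1=2, & \\[2pt]
f_s(x)=2^{x/s}, & \lambda_s=L/\theta_s\qquad & \text{for } s\ge2 .
\end{array}
\]
Let $g_s(x)=f_s(x+1)-f_s(x)$. This function is positive and increasing.

\subsection{Data structures}
The generator stores the following.
\begin{itemize}
\item The current stage $s$, initially $1$.
\item The vector $x=(x_1,\dots,x_m)$ of loads, initially zero. It counts all flights generated so far and is never reset.
\item The sum $P$ of the prices paid in the current stage, initially $0$.
\end{itemize}
For a function $f$, write $\langle f\rangle_x=\frac1m\sum_{t=1}^m f(x_t)$. We identify a flight with its set of legs. The price of a flight $I$ and the \emph{total weight} $Q$ are
\[
\price(I)=\frac1m\sum_{t\in I}g_s(x_t)+\lambda_s\frac{\cost(I)}{B},
\qquad
Q=\langle g_s\rangle_x+\lambda_s .
\]
Every feasible flight has price at most $Q$.

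\subsection{Computing the flight}
Algorithm~\ref{alg:priced} selects a flight of minimum price and passes it to the scheduler of Lemma~\ref{lem:scheduler}. A stage ends when the prices paid become too large relative to $Q$.

\begin{algorithm}[h]
\caption{$\Priced(q)$}
\label{alg:priced}
\DontPrintSemicolon
$I\gets$ a feasible flight for $q$ of minimum price\;
\If{$P+\price(I)>\theta_s Q$}{
  $s\gets\theta_s+1$ and $P\gets0$\;
  $I\gets$ a feasible flight for $q$ of minimum price in the new stage\;
}
$P\gets P+\price(I)$\;
$x_t\gets x_t+1$ for every leg $t\in I$\;
\Return $I$\;
\end{algorithm}

\begin{lemma}
\label{lem:stage}
On every nonempty input, $s\le\OPT$ throughout the execution.
\end{lemma}
\begin{proof}
The claim holds for $s=1$. Consider an execution of Line~2 in stage $s$. Let $\mathcal R$ consist of the current request and the requests already handled in this stage. For $q\in\mathcal R$, let $O_q$ be its flight in a fixed optimal solution.

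The price of the flight selected for $q$ was at most the price of $O_q$ at that moment. Prices do not decrease within a stage. Thus, in terms of the current prices,
\[
P+\price(I)\le\sum_{q\in\mathcal R}\price(O_q)\le\OPT\cdot Q .
\]
The second inequality holds because the flights $O_q$ have maximum load at most $\OPT$ and total cost at most $B\cdot\OPT$. So the stage ends only if $\OPT>\theta_s$, that is, only if $\OPT\ge\theta_s+1$. \qed
\end{proof}

\begin{lemma}
\label{lem:loads}
The flights generated in stage $s$ have total cost at most $2\theta_sB$. During stage $s$ every load is at most $s(\log m+26)$.
\end{lemma}
\begin{proof}
Just before Line~5 we have $P+\price(I)\le\theta_sQ$. Indeed, either the test in Line~2 was false, or $P=0$ and $\price(I)\le Q$.

Consider any flight generated in stage $s$. Let $x^0$ be the load vector at the start of the stage, and let $x$ and $x'$ be the vectors just before and after this flight is added. Let $C_sB$ be the total cost of the flights of the stage up to and including this one. The leg terms of their prices telescope, so
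\begin{equation}
\label{eq:main}
\langle f_s\rangle_{x'}-\langle f_s\rangle_{x^0}+\lambda_sC_s
\le\theta_s\langle g_s\rangle_x+\theta_s\lambda_s .
\end{equation}

\emph{Stage $1$.} Here $\theta_1=1$, $\langle f_1\rangle_{x^0}=2$ and $g_1(x)=2^x+(\sqrt2-1)2^{x/2}$. Since $x\le x'$, inequality~\eqref{eq:main} gives
\[
\frac1m\sum_{t=1}^m\bigl(2^{x'_t}-2^{x_t}\bigr)+(2-\sqrt2)\langle f_2\rangle_{x'}+2C_1\le4 .
\]
All terms on the left are nonnegative. Hence $C_1\le2$. A leg whose load has just increased satisfies $2^{x'_t-1}\le4m$, so $x'_t\le\log m+3$. Also $\langle f_2\rangle_{x'}<7$, so stage $2$ starts with $\langle f_2\rangle_{x^0}\le L$.

\emph{Stage $s\ge2$.} Assume inductively that $\langle f_s\rangle_{x^0}\le L$. The quantity $s(2^{1/s}-1)$ decreases with $s$. For $s\in\{2,3,4\}$ we have $\theta_s=s$, and so $\theta_s(2^{1/s}-1)\le2(\sqrt2-1)<0.9$. For $s\ge5$ we have $\theta_s(2^{1/s}-1)\le6(2^{1/5}-1)<0.9$. Therefore $\theta_sg_s\le0.9f_s$, and \eqref{eq:main} gives
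\[
0.1\,\langle f_s\rangle_{x'}+\frac{L}{\theta_s}\,C_s\le2L .
\]
It follows that $C_s\le2\theta_s$ and $\langle f_s\rangle_{x'}\le20^6<2^{26}$. In particular, $x'_t\le s(\log m+26)$ for every $t$. The next stage $s'$ satisfies $s/s'<5/6$. By Jensen's inequality,
\[
\langle f_{s'}\rangle_{x'}\le\bigl(\langle f_s\rangle_{x'}\bigr)^{s/s'}\le(20^6)^{5/6}=L ,
\]
which is the induction hypothesis for stage $s'$. \qed
\end{proof}

Combining the three lemmas gives our upper bound. Running times count operations on real numbers at unit cost.

\begin{theorem}
\label{thm:upper}
On every route with $k$ stops, $\Priced$ followed by the next-fit scheduler is an immediate deterministic $(\log k+55)$-competitive algorithm. The generator takes $O(k^2)$ time per request.
\end{theorem}
\begin{proof}
Let $s$ be the last stage. By Lemma~\ref{lem:loads}, the maximum load is at most $s(\log m+26)$. Successive stages grow by a factor greater than $6/5$, so the total cost $CB$ satisfies
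\[
C\le2\cdot\frac{6s}{5}\sum_{j\ge0}(5/6)^j=14.4\,s .
\]
Lemmas~\ref{lem:scheduler} and~\ref{lem:stage} give $\ALG\le s(\log m+54.8)\le(\log k+55)\OPT$.

The prefix sums of $g_s(x_t)$ take $O(k)$ time to compute. Each of the $\binom k2$ flights can then be tested and priced in constant time. This is done at most twice per request. \qed
\end{proof}

\begin{remark}
Lemmas~\ref{lem:stage} and~\ref{lem:loads} use no geometry. Suppose that each online job must choose one of several given subsets of $m$ resources, and adds one unit of load to every resource in that subset. With all costs set to zero, Algorithm~\ref{alg:priced} is $(\log m+26)$-competitive for the maximum load. For such $0/1$ loads, this lowers the leading constant $e$ of~\cite{Caragiannis,Zhu} to $1$, which is optimal for deterministic algorithms~\cite{ANR}.
\end{remark}

\section{Lower bound for general routes}
\label{sec:general}
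A route that returns to the same neighborhoods can force a sequence of binary choices.

\begin{theorem}
\label{thm:general}
For all $k\ge3$, $v>1$ and $B>0$, there is a route with $k$ stops on which every deterministic deferred algorithm has ratio at least $\log k-3$. On this route every randomized deferred algorithm has ratio at least $\frac12\log k-1$.
\end{theorem}
\begin{proof}
Let $h=\lfloor\log(k/3+1)\rfloor>\log k-3$. Take a complete binary tree with $h$ levels, and hence $2^h-1$ nodes. Give each node $u$ a customer location $q_u$ and three stops $u^1,u^2,u^3$ within distance $vB/(2h)$ of $q_u$. Place the locations so far apart that every other stop is at distance more than $vB$ from $q_u$.

The \emph{tour} of $u$ visits $u^1$, the tour of the left child, $u^2$, the tour of the right child, and $u^3$, in this order. The tour of a leaf visits only its three stops. The truck follows the tour of the root, with detours if necessary so that every leg lasts at least $B/h$. This uses $3(2^h-1)\le k$ stops. Any remaining stops are placed far away at the end of the route.

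A request at $q_u$ is released, if at all, when the truck reaches $u^1$. Its feasible flights are exactly the three flights between stops of $u$, and each costs at most $B/h$.

We release the requests of the nodes on one root-to-leaf path. One drone can serve them all. At an internal node $u$, it flies from $u^1$ to $u^2$ if the path turns right, and from $u^2$ to $u^3$ if the path turns left. At the leaf it takes any feasible flight. Thus $\OPT=1$.

Now consider a deterministic algorithm at an internal node $u$ of the path. If it takes off at $u^1$, its flight covers the tour of the left child. Otherwise it must fly from $u^2$ to $u^3$, which covers the tour of the right child. This choice is made before the next request is released. Continue the path to the child so covered. Then all $h$ flights share a leg, and $\ALG\ge h$.

For randomized algorithms, choose the path uniformly at random. Each of the $h-1$ flights for internal nodes covers the tour of the next node with probability at least $1/2$. In that case it also covers the flight for the leaf. Hence $\E[\ALG]\ge1+(h-1)/2>\frac12\log k-1$, and some fixed path attains this bound. \qed
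\end{proof}

\section{Straight road with evenly spaced stops}
\label{sec:road}
In this section the stops are $(0,0),(1,0),\dots,(k-1,0)$, and the truck is at $(t,0)$ at time $t$. We call this the \emph{uniform road}. Put $M=\min\{k-1,B\}$ and assume $M\ge2$. Every feasible flight costs at most $M$.

\subsection{The cheapest-flight rule}
\begin{theorem}
\label{thm:roadupper}
On the uniform road, the cheapest-flight rule followed by the next-fit scheduler has competitive ratio at most $8v(\lceil\log M\rceil+1)+2$.
\end{theorem}
\begin{proof}
The generated flights cost at most $B\cdot\OPT$ in total. By Lemma~\ref{lem:scheduler}, it suffices to bound every load by $8v(\lceil\log M\rceil+1)\OPT$.

A flight of cost $c$ for a request at $(x,y)$ lies within $[x-vc,x+vc]$. Fix a time $t$ in the interior of a leg. Consider a request whose cheapest flight contains $t$, and let $c$ be the cost of its flight in a fixed optimal solution. The cheapest flight costs at most $c$, so $|t-x|\le vc$. Hence the optimal flight lies within $[t-2vc,t+2vc]$.

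Put the request in class $j$, where $j\ge0$ is the least integer with $c\le2^j$. There are at most $\lceil\log M\rceil+1$ classes. An optimal flight of class $j$ has length at least $\max\{1,c\}\ge2^{j-1}$, and it lies in the window of length $4v\cdot2^j$ centered at $t$. So each drone of the optimal solution serves at most $8v$ requests of each class. \qed
\end{proof}

\subsection{A random instance}
\label{sec:instance}
For the lower bound, the optimum needs quiet periods in which to make its long flights. A deferred algorithm could wait for such a period and use it too. We prevent this by drawing the gaps between requests from a heavy-tailed distribution. Whenever the algorithm takes off, the current gap then has a constant probability of ending during the flight, unless the flight is very long.

Fix $v>1$ and set
\[
p=\frac1{64},\qquad b=\frac1{1-p},\qquad
K=\left\lceil\max\Bigl\{v+1,\frac{v+5}{v-1}\Bigr\}\right\rceil\ge4 .
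\]
Let $h$ be the integer with $2K^{h+1}\le M<2K^{h+2}$, and put $D=2K^{h+1}$. For now, assume that $h\ge2$.

Draw independent \emph{gaps} $G_1,G_2,\dots$ as follows. First draw the \emph{level} $Z_i\ge0$, with $\Pr[Z_i=z]=pb^{-z}$, so that $\Pr[Z_i\ge z]=b^{-z}$. Given $Z_i=z$, draw $G_i$ uniformly from $\{K^z,\dots,K^{z+1}-1\}$. We write $G$ and $Z$ for a generic gap and its level.

Let $N$ be the first index with $Z_N\ge h$. The \emph{marks} are the $N$ integers $X_i=G_1+\dots+G_i$ for $0\le i<N$. The variable $N$ is geometric with mean $b^h$, so $\E[N^2]\le2b^{2h}$.

For $1\le i<N$, define a request of level $Z_i$ at the point
\[
q_i=(X_i,\;vK^{Z_i}),
\]
with release time $X_i$. The instance consists of the requests with $X_i\le K^h$. The others are \emph{withheld} and appear only in the analysis.

\begin{lemma}
\label{lem:slot}
Consider a request of level less than $z$ whose abscissa lies in $[u-K^z,u]$, where $u$ is an integer. On a road extended indefinitely, the flight $[u+K^z,u+K^{z+1}]$ is valid for this request.
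\end{lemma}
\begin{proof}
The request is released by time $u$, and its ordinate is at most $vK^{z-1}\le K^z$. The distance flown is therefore at most $3K^z+(K+2)K^z=(K+5)K^z$. By the choice of $K$, this is at most $v(K-1)K^z$, which is $v$ times the length of the flight. \qed
\end{proof}

Taking $z=h$ and $u=K^h$ gives a flight within $[0,D]$ that is valid for every request of the instance. It is feasible because $D\le M$. We call it the \emph{reserve flight}.

\subsection{Bounding the optimum}
The offline schedule below uses the gaps at all scales and passes unserved requests to the next scale. The resulting recursion is of the kind that arises for parking on random trees~\cite{GP}. Here it must also keep track of how far the truck has moved from the waiting customers.

\begin{lemma}
\label{lem:opt}
The random instance satisfies $\E[\OPT^2]\le9$.
\end{lemma}
\begin{proof}
For $0\le z\le h$, a \emph{$z$-block} is a maximal run of consecutive marks whose internal gaps all have level less than $z$. Its span is the distance from its first mark to its last. Its requests are those at all its marks except the first, including withheld requests. They have level less than $z$. A $0$-block is a single mark, and all the marks together form one $h$-block.

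By a \emph{random $z$-block} we mean the run obtained by drawing gaps until one has level at least $z$. That final gap is independent of the run, and it has level exactly $z$ with probability $p$. So a random $(z+1)$-block consists of $J$ independent random $z$-blocks joined by gaps of level $z$. The number $J$ is independent of these blocks, and $\Pr[J=j]=(1-p)p^{j-1}$ for $j\ge1$.

\smallskip\noindent\emph{A schedule for one drone.}
For the moment, ignore the battery and the end of the road. Perform rounds $z=0,\dots,h-1$. In round $z$, consider the last $z$-block $A$ of each $(z+1)$-block, and let $u$ be its last mark. If $\spn(A)<K^z$ and $A$ has an unserved request, serve one such request by the flight $[u+K^z,u+K^{z+1}]$.

This flight is valid by Lemma~\ref{lem:slot}. Since $u$ ends a $(z+1)$-block, the next mark, if there is one, is at least $u+K^{z+1}$. Hence flights that follow different marks are compatible. Flights that follow the same mark come from different rounds and are also compatible. All flights end by time $X_{N-1}+K^h$.

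\smallskip\noindent\emph{The backlog.}
For a $z$-block $A$, let $U(A)$ be the number of its requests that are unserved after rounds $0,\dots,z-1$. Define
\[
V(A)=\lfloor\spn(A)/K^z\rfloor,\qquad W(A)=U(A)+V(A).
\]
These numbers depend only on the gaps inside $A$, and they vanish for $z=0$.

Let a $(z+1)$-block $A$ consist of the $z$-blocks $A_1,\dots,A_J$. Each joining gap contributes one request and has length less than $K^{z+1}$. Also, $\spn(A_j)<(V(A_j)+1)K^z$. Therefore
\begin{align*}
U(A)&=\sum_{j<J}\bigl(U(A_j)+1\bigr)+U(A_J)-\mathbf 1\bigl[V(A_J)=0<U(A_J)\bigr],\\
V(A)&\le\sum_{j<J}\bigl(V(A_j)+2\bigr)+\lfloor V(A_J)/K\rfloor .
\end{align*}
If $V(A_J)>0$, then $\lfloor V(A_J)/K\rfloor\le V(A_J)-1$. If $V(A_J)=0<U(A_J)$, then a request is served. In all cases,
\begin{equation}
\label{eq:parking}
W(A)\le\sum_{j<J}\bigl(W(A_j)+3\bigr)+\max\{W(A_J)-1,0\}.
\end{equation}

Let $\varphi_z=\E[2^{W(A)}]$ for a random $z$-block $A$. Then $\varphi_0=1$. For integers $w\ge0$ we have $2^{\max\{w-1,0\}}\le(2^w+1)/2$. So if $\varphi_z\le2$, inequality~\eqref{eq:parking} gives
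\[
\varphi_{z+1}\le\sum_{j\ge1}(1-p)p^{j-1}(8\varphi_z)^{j-1}\,\frac{\varphi_z+1}{2}
\le\frac{3/2}{1-16p}=2 .
\]
By induction, $\varphi_h\le2$.

\smallskip\noindent\emph{Restoring the constraints.}
Let $U,V,W$ be the values for the $h$-block. Discard the withheld requests and their flights. The remaining flights that end by time $D$ have total cost at most $D\le M$, so one drone can make them on the actual road.

Any other remaining flight lands after time $D$ and serves a request with abscissa at most $K^h$. Its length is therefore at least $(D-K^h)/v\ge K^h$. All flights end before time $(V+2)K^h$, so there are at most $V+1$ such flights. Give each of their requests a separate drone and the reserve flight. Do the same for the at most $U$ unserved requests.

This shows that $\OPT\le W+2$. Since $(w+2)^2\le\frac92\cdot2^w$ for integers $w\ge0$, we obtain $\E[\OPT^2]\le\frac92\varphi_h\le9$. \qed
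\end{proof}

\subsection{Bounding an online algorithm}
Fix a deterministic deferred algorithm. We allow it to take off and land at any real times in $[0,k-1]$, with cost and validity defined as before. Let $\mathcal F_t$ denote the information given by the marks in $[0,t]$, for an integer $t$. This determines all requests released before time $t+1$. Hence it determines the flights of the algorithm that take off in $[t,t+1)$.

\begin{lemma}
\label{lem:marks}
Let $0\le z\le h$. Given that $u$ is a mark, and given the earlier marks, the expected number of marks in $[u,u+K^z)$ is at least $b^z/2$.
\end{lemma}
\begin{proof}
Let $G'_1,G'_2,\dots$ be the gaps after $u$. The number in question is the first index $\nu$ with $G'_1+\dots+G'_\nu\ge K^z$, since all earlier gaps have level less than $h$. This is a bounded stopping time, and $\sum_{j\le\nu}\min\{G'_j,K^z\}\ge K^z$. Wald's identity gives $\E[\nu]\cdot\E[\min\{G,K^z\}]\ge K^z$. The lemma follows from
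\begin{align*}
\E[\min\{G,K^z\}]&\le b^{-z}K^z+\sum_{j<z}pb^{-j}K^{j+1}\\
&\le(K/b)^z\Bigl(1+\frac{pb}{1-b/K}\Bigr)\le2(K/b)^z .
\end{align*}
\qed
\end{proof}

Call a flight \emph{short} if its length is at most $K^{h-1}$, and \emph{long} otherwise. Put
\[
\gamma=\tfrac12\bigl(1-\exp(-p/(2vK))\bigr)>0 .
\]

\begin{lemma}
\label{lem:hit}
Suppose that the algorithm serves a request of level $z$ by a short flight $[a,a+\ell]$ with $a\in[t,t+1)$. Given $\mathcal F_t$, the expected number of marks in $(a,a+\ell]$ is at least $\gamma b^z$.
\end{lemma}
\begin{proof}
Let the request be at $(x,vK^z)$. Then $x$ is a mark and $x\le t$. By validity, the distance flown is at most $v\ell$. This distance is at least $2vK^z$, and it is also at least $a+\ell-x$. Let $t-d$ be the last mark in $[0,t]$, so that $d\le a-x$. We obtain
\[
\ell\ge2K^z\qquad\text{and}\qquad d+\ell\le v\ell<K^h .
\]

Given $\mathcal F_t$, the gap after $t-d$ is distributed as $G$ conditioned on $G>d$. Put $r=\lceil\ell/2\rceil\le\ell$. For an integer $g$ with $d<g\le d+r$, choose $j$ with $K^j\le g<K^{j+1}$. Then $j<h$, and
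\[
\Pr[G=g\mid G\ge g]\ge\frac{\Pr[G=g]}{\Pr[Z\ge j]}
=\frac{p}{K^{j+1}-K^j}\ge\frac{p}{Kg}\ge\frac{p}{Kv\ell}.
\]
So, with probability at least $1-(1-p/(Kv\ell))^r\ge2\gamma$, there is a next mark $u$ in $\{t+1,\dots,t+r\}$.

In that case $u>a$ and $u+K^z-1\le t+\ell/2+K^z\le a+\ell$. Thus all marks in $[u,u+K^z)$ lie in $(a,a+\ell]$. By Lemma~\ref{lem:marks}, their expected number is at least $b^z/2$. \qed
\end{proof}

A gap has level $z$ with probability $pb^{-z}$, and a short flight for its request covers at least $\gamma b^z$ marks in expectation. Each level therefore adds a constant to the average load at the marks. We now make this precise.

\begin{theorem}
\label{thm:roadlower}
For every $v>1$ there is a constant $c_v>0$ such that, on the uniform road with $M\ge2$, every randomized deferred algorithm has competitive ratio at least $c_v\log M$. This remains true if the algorithm may take off and land anywhere on the road, and if an additive constant is allowed in the definition of the ratio.
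\end{theorem}
\begin{proof}
If $h<2$, then $M<2K^3$, and the trivial lower bound $1$ suffices. So let $h\ge2$ and use the instance of Section~\ref{sec:instance}. Let $Y$ be the sum of $b^{Z_i}$ over the requests of the instance.

We first bound $\E[Y]$ from below. The event that $i\le N$ and $X_{i-1}<K^{h-1}$ depends only on the first $i-1$ gaps. If it occurs and $Z_i\le h-2$, then $i<N$ and $X_i<2K^{h-1}\le K^h$, so $q_i$ belongs to the instance. Summing over $i$ and using Lemma~\ref{lem:marks} gives
\begin{equation}
\label{eq:Ylow}
\E[Y]\ge\E\bigl[\#\text{marks in }[0,K^{h-1})\bigr]\sum_{z=0}^{h-2}pb^{-z}b^z
\ge\frac{p(h-1)b^{h-1}}2 .
\end{equation}

Next, fix a deterministic algorithm. Write $Y=Y_{\rm short}+Y_{\rm long}$ according to the flight that serves each request. The half-open intervals $(a,a+\ell]$ of one drone are disjoint, so every mark lies in at most $\ALG$ such intervals. Summing Lemma~\ref{lem:hit} over $t$ and over the short flights that take off in $[t,t+1)$ gives
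\[
\gamma\,\E[Y_{\rm short}]\le\E[N\cdot\ALG].
\]
The length of a flight is at most $v$ times its cost. So the flights of one drone have total length at most $\min\{k-1,vB\}\le vM<2vK^{h+2}$, and at most $2vK^3$ of them are long. Hence
\[
Y_{\rm long}\le2vK^3b^h\cdot\ALG .
\]
Define $H=N/(\gamma b^h)+2vK^3$. The last two inequalities and~\eqref{eq:Ylow} yield
\begin{equation}
\label{eq:weighted}
\E[H\cdot\ALG]\ge\frac{p(h-1)}{2b}.
\end{equation}

Averaging over the random bits extends~\eqref{eq:weighted} to randomized algorithms. Suppose that such an algorithm is $R$-competitive. Its random bits are independent of the marks, which determine both $H$ and the instance. The Cauchy--Schwarz inequality, Lemma~\ref{lem:opt} and the bound $\E[N^2]\le2b^{2h}$ give
\[
\E[H\cdot\ALG]\le R\,\E[H\cdot\OPT]\le3R\sqrt{\E[H^2]}
\le3R\bigl(\sqrt2/\gamma+2vK^3\bigr).
\]
The last factor depends only on $v$. Since $h\ge2$ and $M<2K^{h+2}$, comparison with~\eqref{eq:weighted} gives $R\ge c_v\log M$ for a suitable $c_v>0$.

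Finally, suppose only that $\E[\ALG]\le R\cdot\OPT+\beta$ for every input. Replace each request by $n$ copies. The right side of~\eqref{eq:weighted} is multiplied by $n$, while $\OPT$ grows by a factor of at most $n$. The extra term $\beta\,\E[H]$ does not depend on $n$. Letting $n\to\infty$ gives the same bound on $R$. \qed
\end{proof}

Theorems~\ref{thm:roadupper} and~\ref{thm:roadlower} determine the order of the ratio on the uniform road for every fixed $v>1$. The lower bound also applies when there are no designated stops.

\begin{corollary}
\label{cor:nostops}
Fix $v>1$, $B>0$ and a straight road of positive finite length on which drones may take off and land anywhere. No randomized deferred algorithm has a constant competitive ratio, even with an additive constant.
\end{corollary}
\begin{proof}
Rescale distance, time and battery by a common factor, so that the road has integer length $k-1$ and $M$ is as large as we wish. Allowing the optimum to use non-integer positions can only decrease $\OPT$. By Theorem~\ref{thm:roadlower}, the ratio is at least $c_v\log M$ for arbitrarily large $M$. \qed
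\end{proof}

\section{Conclusion}
\label{sec:conclusion}
We have studied online drone scheduling against an optimum that chooses its own takeoff and landing stops. Assigning drones to given flights loses only a constant factor~\cite{Jana}, but choosing the flights online loses a logarithmic one. Over all routes with $k$ stops, the optimal deterministic ratio is $\log k\pm O(1)$. On the uniform road with a fixed drone speed, the cheapest-flight rule is within a constant factor of the best online algorithm. With unevenly spaced stops, its ratio can be $k-1$.

We have not optimized the constants $55$ and $c_v$. The leading constant for randomized algorithms on general routes lies between $1/2$ and $1$ and remains open, as does the dependence on $v$ on the uniform road. It would also be useful to know how much advance notice of the requests makes a constant ratio possible.

\end{document}
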